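# THE APPROXIMATION THRESHOLD OF DEVICE AND INTERCONNECT SIZING UNDER REGULAR DEVICE TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how well the weighted delay in the simultaneous transistor and interconnect sizing (STIS) problem of Cong and He can be approximated. We consider device tables whose delay is nondecreasing in input slew and load, piecewise linear in load, and extended with constant resistance beyond the tabulated slews and loads. Let Γ be the supremum of the ratio of the concave envelope of the slow-input delay to the fast-input delay. Using the Unique Games Theorem, we prove for every such table that any constant approximation ratio below Γ is NP-hard, when the stage weights and the width set are part of the input. Ratio Γ is achievable in polynomial time if wire capacitance coefficients are constant and the table is *regular*, meaning that widening a device never increases its slow-input delay per additional unit of load. A natural interpolation of the n-transistor table published by Cong and He is regular and has Γ ≈ 1.7255. We also prove lower bounds for uniform and continuous widths.

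## 1. INTRODUCTION

The effective resistance of a transistor varies with its size, its input slew and its load. Cong and He [1] brought this dependence into sizing through lookup tables, and extended the local refinement (LR) operation to handle it. Their algorithm is fast and reduced delay in their experiments, but it has no approximation guarantee. In this paper, we ask what guarantee any efficient algorithm can have for a given table.

With constant resistance, continuous sizing is a geometric program [2, 3]. Discrete sizing is NP-hard in several formulations that involve maximum delay or an additional constraint [4, 5]. These results do not settle the weighted-delay problem of [1], which has only bounds on the widths. With constant resistance that problem is submodular, and hence polynomially solvable by standard methods [6, 7]. Freezing the resistance therefore gives the ratio $\kappa=r_{\max}/r_{\min}$, which is about 2.54 for the n-transistor table of [1]. We know of no earlier improvement of this ratio, and of no earlier inapproximability bound in terms of the table.

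The closest results concern cuts. Ene, Vondrák and Wu [8] showed that an LP integrality gap gives Unique Games hardness for minimization constraint problems containing the not-equal predicate. Adriaens et al. [9] replaced cardinality-based hypergraph cut penalties by concave ones and proved matching Unique Games hardness. Our algorithm uses the same idea of concave replacement. Their lower bounds do not apply directly to sizing, because a combinational circuit is acyclic, each gate drives one net, and every cost comes from the same table. Moreover, slew couples consecutive stages.

We obtain the exact threshold Γ, in closed form, for every regular table (Theorems 1 and 2). The formula shows that the three indices of a table have different prices. Suppose that the resistance in a regular table depends on only one index and varies by a factor κ.

| Resistance depends on | Best polynomial-time ratio, unless P = NP |
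|---|---|
| size | 1 |
| load (resistance nonincreasing) | at most $2-1/\kappa$, with equality for the worst table |
| input slew | κ, for every such table |

In particular, when only slew matters, no efficient algorithm has a better worst-case ratio than one that ignores the table.

The lower bounds use the Unique Games Theorem, conjectured by Khot [10] and proved in the recent preprint [11]. We use it as a black box, and without [11] they are conditional on Khot's conjecture. Our layered long codes follow ideas of Bansal and Khot [12] and Svensson [13]. The decoding by Russo's formula and Friedgut's theorem follows [14, 15].

We define Γ in Section 2 and prove the threshold in Section 3. Section 4 treats uniform and continuous widths, including the maximum-delay objective. Section 5 concludes.

## 2. THEORY OF DEVICE TABLES

### 2.1. Review of the table-based model

A device of width $x$, with input transition time (slew) $t$ and load $C$, has delay
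$$d(x,t,C)=r(x,t,C)\,C/x,$$
where $r$ is the unit-size resistance. The delay at zero load is zero. The table is fixed and is not part of the input.

**Definition 1 (Device Table)** *A device table is a continuous function $r$ with $0<r_{\min}\le r\le r_{\max}$, rational-valued and polynomial-time computable at rational points, such that:*

*(i) $r$ is nondecreasing in $t$, and is independent of $t$ on $[0,t_-]$ and on $[t_+,\infty)$, for rationals $0<t_-\le t_+$;*

*(ii) there are rationals $0=b_0<b_1<\dots<b_H$ such that every $d(x,t,\cdot)$ is nondecreasing, linear between consecutive $b_h$, and proportional to $C$ on $[b_H,\infty)$.*

We write $d_-(x,C)=d(x,t_-,C)$ and $d_+(x,C)=d(x,t_+,C)$.

**Definition 2 (Regular Table)** *A table is regular if $d_+(x,C)-d_+(x',C)$ is nondecreasing in $C$ whenever $x<x'$.*

Only the algorithm needs regularity.

### 2.2. The envelope ratio

**Definition 3 (Envelope Ratio)** *Let $\hat d(x,\cdot)$ be the least concave majorant of $d_+(x,\cdot)$ on $[0,\infty)$. The envelope ratio and the slew ratio are*
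$$\Gamma=\sup_{x,C>0}\frac{\hat d(x,C)}{d_-(x,C)},\qquad \sigma=\sup_{x,C>0}\frac{d_+(x,C)}{d_-(x,C)}.$$

Since $r_{\max}C/x$ is a concave majorant, $1\le\sigma\le\Gamma\le\kappa$. The envelope is piecewise linear, with breakpoints among the $b_h$ and with the same last slope as $d_+$. It can therefore be evaluated in polynomial time.

**Lemma 1** *For a regular table, $\hat d(x,C)-\hat d(x',C)$ is nondecreasing in $C$ whenever $x<x'$.*

*Proof.* We claim that, away from the $b_h$, the slope $s$ of $\hat d(x,\cdot)$ at $C$ equals
$$\inf_{0\le c<C}\ \sup_{c'>C}\ \frac{d_+(x,c')-d_+(x,c)}{c'-c}.\tag{1}$$
Consider the maximal linear piece of the envelope containing $C$. Its line majorizes $d_+$ and touches it at the left end of the piece. With $c$ at that end, every quotient is at most $s$. Conversely, for any $c<C$, taking $c'$ at the right end gives a quotient of at least $s$. If the piece is unbounded, the quotient tends to $s$ as $c'\to\infty$. This proves the claim.

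By regularity, every quotient in (1) is nonincreasing in $x$. Hence so is $s$. ∎

## 3. STIS PROBLEM USING ARBITRARY WIDTH SETS

### 3.1. Problem formulation

As in Section 3 of [1], we use Elmore delay with constant capacitance coefficients and omit the self-loading term.

**Formulation 1** *Given an explicitly listed set $W$ of positive rational widths and bounds $\mathbf L,\mathbf U$, choose $x_i\in W\cap[L_i,U_i]$ for every device and wire to minimize*
$$F(\mathbf X)=\sum_s\lambda_s\,d\big(x_{i(s)},t_s(\mathbf X),C_s(\mathbf X)\big)+G(\mathbf X).\tag{2}$$
*Here $\lambda_s\ge0$, and $t_s\ge0$ is the input slew of device $i(s)$. Its downstream capacitance $C_s$ is an affine function of the other widths with nonnegative coefficients. The wire delay $G$ is a nonnegative combination of terms $x_j/x_i$, $1/x_i$, $x_j$ and $1$.*

The algorithm allows any functions $t_s$. The lower bounds need only *gate-level instances*. Such an instance is a directed acyclic graph of gates, with $G=0$ and one term of (2) per gate. The load $C_i$ is a fixed load plus the sum of the widths of the successors of $i$. The input slew of a gate is the output slew of one designated predecessor, or zero if it has none.

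Our only assumption on the output slew $\tau_i$ is that, for fixed rationals $0<\alpha\le\beta$,
$$\alpha\,C_i/x_i\le\tau_i\le\beta\,C_i/x_i.\tag{3}$$
This includes the rule that output slew is a constant multiple of stage delay.

### 3.2. Property and algorithm

The algorithm of [1] has no finite ratio in this formulation. Take $r\equiv1$, so that extended LR is ordinary LR, and take $W=\{1,M\}$ with $M\ge4$. A chain of a unit gate, two sizable gates and a unit load costs $\lambda_1x+\lambda_2y/x+\lambda_3/y$. Use two chains, with weights $(1,M/2,M^2/4)$ and $(M/4,M/2,M)$.

In the first chain, $(1,1)$ costs $M^2/4+M/2+1$ and $(M,M)$ costs $7M/4$. In the second, these two costs are exchanged. In both, the two mixed states cost more, namely $M^2/4+M+1/2$ and $M^2/2+M/4+1$. Thus no LR operation changes $\mathbf L$ or $\mathbf U$, and each of them costs more than $M/14$ times the optimum.

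**Theorem 1 (Upper Bound)** *For every regular table, Formulation 1 has a polynomial-time Γ-approximation.*

*Proof.* Let $\hat F$ be (2) with each device delay replaced by $\hat d(x_{i(s)},C_s(\mathbf X))$. Since $d_-\le d\le\hat d\le\Gamma d_-$, we have $F\le\hat F\le\Gamma F$. It suffices to minimize $\hat F$.

Every term of $\hat F$ has decreasing differences in every pair of variables. For two variables in the same load, this follows from concavity. For a device and a variable in its load, it is Lemma 1. For the terms of $G$, it is immediate. Hence $\hat F$ is submodular on the product of the allowed width sets [6].

Represent $\mathbf X$ by the set $\{(i,w):w\in W,\ w\le x_i\}$. These sets form an explicitly described family closed under union and intersection. A submodular function on such a family can be minimized in polynomial time [7]. ∎

**Theorem 2 (Lower Bound)** *For every table, it is NP-hard to approximate Formulation 1 within any constant factor smaller than Γ. This holds for gate-level instances with $|W|=6$, in which every gate has at most two inputs and at most two allowed widths.*

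The six widths depend on the instance, and their ratios are polynomial in its size.

The proof occupies Sections 3.3 and 3.4. Its idea is as follows. In a good instance, the devices that contribute delay can be given fast inputs and equal loads. In a bad instance, they are forced to have slow inputs and a mixture of small and large loads with the same mean. The two costs are $d_-$ and a chord of $d_+$.

### 3.3. Switching programs

Fix rationals $0<a<x_*$.

**Definition 4 (Switching Program)** *A switching program has Boolean variables, each with an integer level. Some variables may be fixed. It also has weighted tests. A test consists of nonempty sets of variables $P,P',Q',Q_1,\dots,Q_\nu$, where every level in $P\cup P'$ is below every level in the other sets. Under an assignment:*

- *the test is active if $P$ contains a 0;*
- *it is slow if $P'$ contains a 0 and $Q'$ contains a 1;*
- *its load is $C=a\cdot|\{j:Q_j\text{ contains a }1\}|$.*

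*An inactive test costs 0. An active test costs $d_+(x_*,C)$ if it is slow, and $d_-(x_*,C)$ otherwise. The cost of the assignment is the weighted sum over all tests.*

**Lemma 2** *Fix $\zeta>0$. A switching program with total weight bounded by a constant and minimum cost $c^*$ can be converted in polynomial time into an instance of the kind in Theorem 2 with $c^*\le\min F\le c^*+\zeta$.*

*Proof.* Let $K=\lceil t_+/\alpha\rceil$ and let $M$ be a large integer. Each type of gate has a *narrow* and a *wide* width, which are consecutive in $W$.

| Type | Narrow | Wide |
|---|---|---|
| load | $a/M^2$ | $a$ |
| control, driver | $x_*$ | $M^2x_*$ |
| ballast | $M^2x_*$ | $M^4x_*$ |
| pre-driver | $M^4x_*$ | $M^6x_*$ |

Each variable is a control gate, with wide meaning 1. A fixed variable has equal lower and upper bounds. For each test, create a driver $g$, a pre-driver $g'$, control gates $o,o'$, $\nu$ load gates and $K$ ballast gates. Add the arcs
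$$P\to o\to g,\qquad P'\to o'\to g',\qquad g'\to g,$$
$$g\to\text{load gate }j\to Q_j,\qquad g'\to\text{each ballast gate}\to Q',$$
where a set stands for each of its members. The designated predecessor of $g$ is $g'$, and all fixed loads are zero. The level condition makes the circuit acyclic. If a control gate has more than two predecessors, replace its incoming arcs by a binary in-tree of new control gates.

A driver receives the weight of its test, and a pre-driver receives weight 0. Call all other gates *logic gates*. The successors of a logic gate $i$ have a common narrow width $w_i'$. If $i$ has narrow width $w_i$, give it weight $w_i/(Mw_i')$, or 0 if it has no successor. With $\xi_j=x_j/w_j\in\{1,M^2\}$, its weighted delay is
$$\frac rM\sum_{i\to j}\frac{\xi_j}{\xi_i}.\tag{4}$$
Call a sizing *consistent* if no narrow logic gate has a wide successor. In a consistent sizing, the terms (4) total at most $r_{\max}/M$ times the number of arcs. In any other sizing, they total at least $r_{\min}M$, which exceeds $c^*$ for large $M$.

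*Lower inequality.* Read an assignment from a consistent sizing. If a test is active, its driver is narrow. If $Q_j$ contains a 1, load gate $j$ is wide. If the test is slow, its pre-driver is narrow and its ballast gates are wide, so $\tau_{g'}\ge\alpha K\ge t_+$. By monotonicity in slew and load, the delay of each driver is at least the cost of its test. Hence $\min F\ge c^*$.

*Upper inequality.* Take an optimal assignment. Make $o,g$ wide exactly when $P$ contains no 0, and make $o',g'$ wide exactly when $P'$ contains no 0. Make a load or ballast gate wide exactly when its set contains a 1. Give each tree gate the width of the root of its tree. This sizing is consistent.

A slow test again has $\tau_{g'}\ge t_+$. In any other test, the pre-driver is wide or all ballast gates are narrow, so $\tau_{g'}\le\beta(K+1)/M^2\le t_-$. The load of each driver exceeds the load of its test by at most $\nu a/M^2$, and $d_\pm(x_*,\cdot)$ are Lipschitz. The driver of an inactive test has delay at most $r_{\max}\nu a/(M^2x_*)$. A polynomially large $M$ makes all these errors, together with (4), total at most ζ. ∎

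### 3.4. Proof of the lower bound

**Cited results.** A unique game is a bipartite graph with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge $e=(u,v)$. A labeling Λ satisfies $e$ if $\Lambda(v)=\pi_e(\Lambda(u))$. The value of the game is the largest fraction of edges satisfied by a labeling.

Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$. For a Boolean function φ on these subsets, let $I_p(\phi)$ be the expected number of elements whose insertion or removal changes φ. We use three results.

- **Unique Games Theorem [10, 11].** For every $\eta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most η.
- **Russo's formula [16].** If φ is nondecreasing, then $\frac{d}{dp}\mathbb E_{\mu_p}\phi=I_p(\phi)$.
- **Friedgut's theorem [17]** (see also [14]). For all $\rho,I,\gamma>0$ there is a $J$ with the following property. If $p\in[\rho,1-\rho]$ and $I_p(\phi)\le I$, then φ agrees with a function of at most $J$ coordinates outside a set of $\mu_p$-measure at most γ.

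**Parameters.** Fix a constant $\Gamma'<\Gamma$. A concave envelope is the supremum of the chords of the function. By continuity, there are therefore rationals $x_*>0$, $0<c_0<c_1$ and $0<q<1$ with $\bar D/D_*>\Gamma'$, where
$$D_0=d_+(x_*,c_0),\qquad D_1=d_+(x_*,c_1),\qquad\bar D=(1-q)D_0+qD_1,$$
$$C_*=(1-q)c_0+qc_1,\qquad D_*=d_-(x_*,C_*).$$
Choose an integer $m$ such that $k=qm$ is an integer at least 2 and
$$\frac{m\bar D-2D_1}{mD_*+3D_1}>\Gamma'.\tag{5}$$
Put $N=5m^2$ and $\delta=1/(N(2m+4))$, and choose $n$ with $2^{-n}\le\delta/2$. Choose $a<x_*$ so that $c_0/a$ and $(c_1-c_0)/(ma)$ are integers. Let $J$ be Friedgut's bound for $\rho=1/N$, $I=2nN/\delta$ and $\gamma=\delta/(2n)$. Finally, take
$$\eta<\min\{1/(Nn),\ \delta/(n^2J^2)\}.$$
All these parameters, and $R$, are constants.

**Construction.** There is a variable $(\ell,v,z)$ at level $\ell$ for every $0\le\ell<N$, every right vertex $v$ and every $z\subseteq[R]$. Levels $\ell<m$ are fixed to 0, and levels $\ell\ge N-m$ are fixed to 1. The other levels are *free*.

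To draw a *star*, take the left endpoint $u$ of a uniformly random edge, and then take $n$ independent uniform edges $e_i=(u,v_i)$ at $u$. Each $e_i$ is uniform over all edges. For a star and a set $Y\subseteq[R]$, define
$$A_\ell(Y)=\{(\ell,v_i,z):i\le n,\ z\supseteq\pi_{e_i}(Y)\},\qquad B_\ell(Y)=\{(\ell,v_i,\pi_{e_i}(Y)):i\le n\}.$$

For each offset $\ell=0,\dots,N-m$, draw a star and independent uniform $y,y'\in[N]^R$. Put $Y_s=\{i:y_i\le s\}$, and define $Y'_s$ from $y'$ in the same way.

Arrange the *window* $\{\ell+1,\dots,\ell+m\}$ on a circle, and let $T_1,\dots,T_m$ be its runs of $k$ consecutive elements. Every element of the window lies in exactly $k$ runs. Put $Z_j=Y_\ell\cup\{i:y_i\in T_j\}$, which has distribution $\mu_{(\ell+k)/N}$.

The test has
$$P=A_\ell(Y_\ell),\qquad P'=A_\ell(Y'_\ell),\qquad Q'=B_{\ell+k-1}(Y'_{\ell+k})\cup B_{\ell+m-1}(Y'_{\ell+m}).$$
Its list $Q_1,\dots,Q_\nu$ consists of

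- $c_0/a$ copies of $Q=B_{\ell+k-1}(Y_{\ell+k})\cup B_{\ell+m-1}(Y_{\ell+m})$, and
- $(c_1-c_0)/(ma)$ copies of $B_{\ell+k-1}(Z_j)$ for each $j\le m$.

Include every outcome, weighted by its probability. This is a switching program of polynomial size and total weight at most $N$. Every load is at most $c_1$, so every test costs at most $D_1$.

**Lemma 3** *If the game has value at least $1-\eta$, then $c^*\le mD_*+2D_1$.*

*Proof.* Take an optimal labeling Λ. On free levels, set $(\ell,v,z)$ to 1 exactly when $\Lambda(v)\in z$. Stars with an unsatisfied edge contribute at most $Nn\eta D_1\le D_1$ over all offsets.

Fix any other star, and put $i=\Lambda(u)$. On a free level, $A_\ell(Y)$ contains no 0 exactly when $i\in Y$. Likewise, $B_\ell(Y)$ contains a 1 exactly when $i\in Y$.

If $m\le\ell\le N-2m$, all levels of the test are free. The test is inactive when $y_i\le\ell$, and it has zero load when $y_i>\ell+m$. Otherwise $y_i$ is in the window and the load is exactly $c_0+(c_1-c_0)k/m=C_*$. The test is slow exactly when $y'_i$ is in the window. Its expected cost is thus at most
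$$\frac mN\Big(D_*+\frac mND_1\Big).$$

If $\ell<m$, the load is zero unless $y_i\le2m$. If $\ell>N-2m$, the test is inactive unless $y_i>N-2m$. Each of these $2m$ offsets has expected cost at most $2mD_1/N$.

The total for this star is at most $mD_*+5m^2D_1/N=mD_*+D_1$. ∎

Now fix any assignment. For a star and a level ℓ, let
$$\theta_\ell=\Pr_{Y\sim\mu_{\ell/N}}[A_\ell(Y)\text{ contains no }0],\qquad \theta'_\ell=\Pr_{Y\sim\mu_{(\ell+1)/N}}[B_\ell(Y)\text{ contains no }1].$$
Call the level *undecided* for the star if both numbers exceed δ. A fixed level is never undecided.

**Lemma 4** *If the game has value at most η, then each level is undecided with probability at most δ over the star.*

*Proof.* Fix a free level ℓ. Let $\phi_v(z)$ be the AND of the variables $(\ell,v,z')$ over all $z'\supseteq z$. This function is nondecreasing, and $\phi_v(z)$ is at most the value of $(\ell,v,z)$.

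By Russo's formula and the mean value theorem, there is a $p\in[\ell/N,(\ell+1)/N]$ at which the average of $I_p(\phi_v)$ over the edges $(u,v)$ is at most $N$. Note that $p\in[1/N,1-1/N]$. Call $v$ *light* if $I_p(\phi_v)\le2nN/\delta$. By Markov's inequality, a star contains a vertex that is not light with probability at most $\delta/2$.

For light $v$, Friedgut's theorem gives a function $\psi_v$ that depends on a set $S_v$ of at most $J$ coordinates and differs from $\phi_v$ on $\mu_p$-measure at most $\delta/(2n)$. For other $v$, put $S_v=\emptyset$.

Consider a star of light vertices for which ℓ is undecided, and draw $Y\sim\mu_p$. By monotonicity, the $n$ values $\phi_{v_i}(\pi_{e_i}(Y))$ are all 1 with probability at least $\theta_\ell>\delta$. They are all 0 with probability at least $\theta'_\ell>\delta$. After replacing φ by ψ, both probabilities still exceed $\delta/2$.

If the sets $\pi_{e_i}^{-1}(S_{v_i})$ were pairwise disjoint, the $n$ values of ψ would be independent. The product of the two probabilities would then be at most $4^{-n}\le\delta^2/4$, a contradiction. So two of these sets meet.

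Suppose that ℓ is undecided with probability greater than δ. Then some pair of these sets meets with probability greater than $\delta/2$. By symmetry, the first two meet with probability greater than $\delta/n^2$.

Label each right vertex $v$ uniformly from $S_v$. For each left vertex $u$, choose a uniform edge $e'=(u,v')$ and label $u$ uniformly from $\pi_{e'}^{-1}(S_{v'})$. Make all choices independently, and use any label when a set is empty. The expected fraction of satisfied edges is at least $\delta/(n^2J^2)>\eta$, a contradiction. ∎

**Lemma 5** *If the game has value at most η, then $c^*\ge m\bar D-2D_1$.*

*Proof.* By Lemma 4, a star has no undecided level with probability at least $1-N\delta$. Fix such a star. Put $s_\ell=0$ if $\theta_\ell\le\delta$. Otherwise put $s_\ell=1$, in which case $\theta'_\ell\le\delta$. On fixed levels, $s_\ell$ equals the fixed value.

Suppose that $s_\ell=0$ and $s_{\ell+m-1}=1$. Except with probability $4\delta$, both $P$ and $P'$ contain a 0, and both $Q$ and $Q'$ contain a 1. The test at offset ℓ is then active and slow, with load at least $c_0$.

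Suppose instead that $s_\ell=0$ and $s_{\ell+k-1}=1$. Except with probability $(m+4)\delta$, the same four events occur and every $B_{\ell+k-1}(Z_j)$ contains a 1. The test then costs $D_1$.

Since $D_1\ge D_0$, in every case the expected cost at offset ℓ is at least
$$D_0(s_{\ell+m-1}-s_\ell)+(D_1-D_0)(s_{\ell+k-1}-s_\ell)-(m+4)\delta D_1.\tag{6}$$
The first $m$ values of $s$ are 0 and the last $m$ are 1. Hence $\sum_{\ell=0}^{N-m}(s_{\ell+h}-s_\ell)=h$ for $1\le h<m$. The sum of (6) over all offsets is therefore at least
$$(m-1)D_0+(k-1)(D_1-D_0)-N(m+4)\delta D_1=m\bar D-D_1-N(m+4)\delta D_1.$$
This quantity is at most $mD_1$, and all costs are nonnegative. Discarding the other stars thus loses at most $N\delta mD_1$. The lemma follows from $N(2m+4)\delta=1$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $\zeta=D_1$. By Lemmas 3 and 5, it is NP-hard to distinguish $\min F\le mD_*+3D_1$ from $\min F\ge m\bar D-2D_1$. By (5), a Γ′-approximation would do so. ∎

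### 3.5. Results for specific tables

**Corollary 1 (Separable Tables)** *Let $r=r_1(x)r_2(t)r_3(C)$ be a device table with positive factors and $r_1(x)/x$ nonincreasing. Put $D(C)=Cr_3(C)$, with concave envelope $\hat D$. The table is regular, and its threshold is*
$$\Gamma=\frac{r_2(t_+)}{r_2(t_-)}\cdot\sup_{C>0}\frac{\hat D(C)}{D(C)}.$$
*If $r_3$ is nonincreasing and varies by a factor at most $\kappa_3$, the last factor is at most $2-1/\kappa_3$. This bound is attained for every rational $\kappa_3\ge1$.*

*Proof.* Regularity and the formula follow from the definitions. To bound $\hat D/D$ at a given load, rescale so that this load is 1 and $D(1)=1$. Then
$$D(C)\le\min\{\kappa_3C,\max\{1,C\}\}\le C+1-1/\kappa_3,$$
so $\hat D(1)\le2-1/\kappa_3$.

For equality, take $D$ to be the middle expression. Its envelope has slope at least 1 everywhere, and has value at least 1 at $C=1/\kappa_3$. ∎

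We next evaluate the n-transistor entries in Table 1 of [1]. For each tabulated size and slew, we interpolate delay linearly in load and hold resistance constant outside the tabulated loads. We then interpolate delay linearly in $t$ and in $1/x$, again holding resistance constant outside the tabulated range.

Every slope of $d_+(100,\cdot)$ is at least 49.85 Ω, and every slope of $d_+(400,\cdot)$ is at most 47.875 Ω. The table is therefore regular.

The envelope of a convex combination is at most the same combination of the envelopes, so it suffices to examine the two tabulated sizes. For each size, the largest value of $\hat d/d_-$ occurs at a tabulated load.

| Size | $\hat d/d_-$ at the five tabulated loads |
|---|---|
| 100x | 1.572, **1.725**, 1.383, 1.203, 1.189 |
| 400x | 1.570, 1.509, 1.648, 1.558, 1.506 |

The exact threshold of this table is thus
$$\Gamma=\frac{19180\cdot0.225+8251\cdot0.2}{8135\cdot0.425}\approx1.7255.$$

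## 4. STIS PROBLEM USING UNIFORM OR CONTINUOUS WIDTHS

### 4.1. Problem formulation

Theorem 2 uses widely separated widths, whereas the experiments of [1] allow every multiple of a unit between two bounds. We now show that the part of the lower bound due to slew survives in that setting.

An instance has *uniform widths* if each gate may take every multiple of a fixed unit between its bounds. It has *continuous widths* if each gate may take every real value between its bounds. We also consider the *maximum delay*, which is the largest sum of gate delays along a path. Put
$$\sigma_\infty=\sup_{x>0}\frac{d_+(x,b_H)}{d_-(x,b_H)}.$$

We use Theorem 1.1 of Svensson [13], whose hypothesis is the Unique Games Conjecture. For every integer $k\ge2$ and every small $\rho>0$, it shows that the following cases are NP-hard to distinguish for a directed acyclic graph on $n$ vertices:

- **(Y)** Deleting some set of at most $(1/k+\rho)n$ vertices leaves no path with $k$ vertices.
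- **(N)** Every set of at least $\rho n$ vertices contains a path with at least $n^{1-\rho}$ vertices.

### 4.2. Lower bounds

**Theorem 3 (Dense Widths)** *Fix any table, and consider gate-level instances with unrestricted fan-in and either uniform or continuous widths. It is NP-hard to approximate*

*(a) the weighted delay within any constant factor smaller than σ, and*

*(b) the maximum delay within any constant factor smaller than $\sigma_\infty$.*

*Proof.* (a) Choose rationals $x_*,C_*$ with $d_+(x_*,C_*)/d_-(x_*,C_*)$ close to σ, and use $x_*$ as the unit. Take a small ρ and a graph as above with $k=\lceil1/\rho\rceil$. We may assume that $n$ is large. Put
$$K=\Big\lceil\frac{2t_+}{\rho\alpha}\Big\rceil,\qquad\Delta=2+\Big\lceil\frac{\beta(Kn+1)}{t_-}\Big\rceil.$$

Replace each vertex by $K$ gates with bounds $x_*$ and $\Delta^kx_*$. The number of uniform widths is polynomial. For each arc $i\to j$, every gate of $i$ drives every gate of $j$. Each of these $Kn$ gates also drives its own *probe*, a gate with fixed width $x_*$ and fixed load $C_*$. Probes have weight 1, and all other gates have weight 0.

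In case (Y), put $h(i)=0$ for deleted vertices. For any other vertex, let $h(i)$ be the number of vertices on the longest remaining path starting at $i$. Give the gates of $i$ the width $\Delta^{h(i)}x_*$. A gate of a remaining vertex has load at most $(Kn+1)\Delta^{h(i)-1}x_*$, so its output slew is at most $t_-$ by (3). Thus at least a $1-2\rho$ fraction of the probes have delay $d_-(x_*,C_*)$.

In case (N), take any real sizing. Call a non-probe gate *quick* if its output slew is below $t_+$. Call a vertex quick if at least $\rho K$ of its gates are. Let $S_i$ be the total width of the gates of $i$.

If $i\to j$, then each quick gate of $i$ has width greater than $\alpha S_j/t_+$. A quick vertex $i$ therefore has $S_i\ge2S_j$. Since all $S_i$ lie in $[Kx_*,K\Delta^kx_*]$, a path of quick vertices has at most $1+k\log_2\Delta<n^{1-\rho}$ vertices. Hence fewer than $\rho n$ vertices are quick, and at most $2\rho Kn$ gates are quick. Thus at least a $1-2\rho$ fraction of the probes have delay $d_+(x_*,C_*)$.

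As $\rho\to0$, the gap between the two cases tends to $d_+(x_*,C_*)/d_-(x_*,C_*)$.

(b) Choose $x_*$ to nearly attain $\sigma_\infty$, and use the same circuit with
$$C_*=\max\{b_H,\ (Kn+1)\Delta^kx_*/\rho\}.$$
List the non-probe gates in topological order, and connect the probe of each to an additional input of the next. The circuit remains acyclic, and one path now passes through every probe. The loads of non-probe gates are unchanged, so both conclusions about slews in (a) still hold.

Each probe has load between $C_*$ and $(1+\rho)C_*$, and hence has resistance $r(x_*,t,b_H)$. Each other gate has delay at most $r_{\max}(Kn+1)\Delta^k\le\rho r_{\max}C_*/x_*$. The maximum delay of every sizing is therefore
$$(1+O(\rho))\,\frac{C_*}{x_*}\sum_{\text{probes}}r(x_*,t,b_H),$$
where $t$ is the input slew of the probe and the implied constant depends only on the table. As $\rho\to0$, the gap tends to $d_+(x_*,b_H)/d_-(x_*,b_H)$. ∎

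If the table is regular and $d_+$ is concave in load, then $\sigma=\Gamma$, so part (a) is tight for uniform widths. If $r$ depends only on slew, then $\sigma_\infty=\kappa$. Part (b) is then tight for continuous widths, since the constant-resistance geometric program [2] gives ratio $\kappa+\varepsilon$ for every $\varepsilon>0$. For the table in Section 3.5, $\sigma\approx1.572$ and $\sigma_\infty\approx1.325$.

## 5. CONCLUSIONS

For every regular device table, the envelope ratio Γ is the best polynomial-time approximation ratio for weighted-delay STIS with arbitrary width sets, unless P = NP. The lower bound rests on the Unique Games Theorem and also holds for irregular tables.

These are worst-case results. The hard instances use large width ratios together with freely chosen weights or very large loads, so they do not conflict with good performance on practical nets. We have not determined the exact threshold for irregular tables, for uniform widths when $\sigma<\Gamma$, or for the sizing and spacing problem of [1] with crosstalk capacitance.
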